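\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathsf{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\KL}{\operatorname{KL}}

\title{\bf Optimal Tracking of Communities\\ in a Time-Varying Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many nodes must be misclustered, at the worst date, in a directed degree-corrected blockmodel where up to $s$ nodes change community in each period. The answer is an explicit function of $s$, the horizon and the whole degree sequence. It is attained up to constants by a polynomial-time method that uses no future data and is not given $s$, the degrees or the block probabilities. For $N$ nodes of equal signal strength $D$ observed over $T$ periods, the minimax number of errors is of order $(s/D)\log(e+ND/s)+\sqrt{s\log T/D}$ whenever this lies between a large multiple of $s$ and $N$. For sparse balanced networks we also find the exact leading constant. The lower bounds hold even for estimators that see the future.
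\end{abstract}

\section{Introduction}

Networks built from asset returns do not keep their shape. In the market for cryptocurrencies, links come and go within days, and coins migrate between market segments. An investor who trades on these segments needs estimates that rely only on available data and are accurate on every trading day. \citet{GHT} formalized the problem with a dynamic, directed, degree-corrected blockmodel in which at most $s$ nodes switch per period. Their Theorem 1 bounds the misclustering rate of a spectral method uniformly over time, under a logarithmic degree condition. They leave open the question of a uniform information bound.

We answer this question for a bounded number of communities, with three results. First, we give an online method whose error at all dates is controlled by one index, built from the sorted degrees, $s$ and the horizon (Theorem \ref{upper}). There is no minimum degree condition, the average degree may tend to zero, and the horizon may be exponentially long. The block matrices need not be assortative or of full rank.

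Second, we prove a lower bound in terms of the same index (Theorem \ref{lower}). Together the bounds give the minimax rate (Corollary \ref{rate}). They show that nodes of low degree can change the power of $N$ in the rate, and that uniformity over time adds a separate term.

Third, for sparse balanced networks we identify the leading constant (Theorem \ref{sharp}). If node $i$ supplies Kullback--Leibler information $I_i$ per period, the minimax number of errors is asymptotically $sr_\star$ as $r_\star\to\infty$, where $\sum_i e^{-r_\star I_i}=sr_\star$. For fixed $s$ and equal logarithmic degrees, the theorem gives the minimax number of errors as an exact integer.

The closest earlier results are those of \citet{PZ} and \citet{KV}, for undirected models without degree correction. With $N$ nodes of degree $d$, they bound the number of errors by order $\min\{N/d,\sqrt{Ns/d}\}$, plus a bias term if the block matrix moves. These bounds are uniform over polynomial horizons. For fixed $s$ and $d\asymp\log N$ they allow $\sqrt{N/\log N}$ errors, whereas Theorem \ref{upper} gives $O(1)$. \citet{LL} prove consistency for heterophilic networks, and \citet{WXY} treat autoregressive networks made of quasi-stationary segments. Both cover dynamics that we exclude, but neither determines the minimax misclustering error. For static networks, minimax misclustering rates were found by \citet{GMZZ} under degree correction and by \citet{ZA} in the bipartite case.

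Our analysis borrows from several literatures. Refining a pilot estimate node by node follows the last two papers. The pilot combines the use of Grothendieck's inequality by \citet{GV}, the max-norm \citep{SS}, and the degree-weighted $k$-medians of \citet{CLX}. The bandwidth is selected by Lepski's method \citep{LMS}, as in \citet{PZ}. A detection delay equal to a logarithm divided by a Kullback--Leibler divergence is classical for a single data stream \citep{Lorden,KZ}. Our task is to find how these delays combine across heterogeneous nodes that share a switching budget, at the worst date, when the likelihoods must themselves be learned.

Section \ref{main} presents the model, the method and the theorems. Section \ref{impl} discusses their implications, and Section \ref{concl} concludes. The proofs are in the supplementary appendix.

\section{Communities in a Time-Varying Network}\label{main}

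\subsection{Dynamic degree-corrected blockmodel}

We observe directed graphs on $[N]=\{1,\dots,N\}$ with adjacency matrices $A_1,\dots,A_T$. At time $t$, node $i$ has a nonrandom row label $z_{it}\in[K_R]$ and column label $y_{it}\in[K_C]$, where $K_R,K_C\ge2$. Put $K=\max\{K_R,K_C\}$ and
\[
P_t(i,j)=\psi^R_i\psi^C_jB_t(z_{it},y_{jt})\in[0,1].
\]
The weight vectors $\psi^R$ and $\psi^C$ are positive and each sums to one. The \emph{mass} of a set of nodes is its total weight. The variables $A_t(i,j)\sim\text{Bernoulli}\{P_t(i,j)\}$, $i\ne j$, are independent over $(i,j,t)$, and $A_t(i,i)=0$. After rescaling, the normalization of \citet{GHT} is the case of communities with equal masses. Their model also has node covariates, which we discuss in Section \ref{cov}.

We state everything for row communities. The statements for column communities follow by transposition. The number of misclustered nodes at time $t$ is
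\[
|\M_t|=\min_\sigma\#\{i:\widehat z_{it}\ne\sigma(z_{it})\},
\]
where $\sigma$ runs over the permutations of $[K_R]$.

Fix $0<\kappa\le1/(6K)$ and $0<\epsilon\le1/8$, and put $\tau=\log(T/\epsilon)$. Constants $c,C,c_0,C_0,\dots$ are positive and depend only on $\kappa$. The parameter $\rho>0$ is the order of the number of edges per period, and $\lambda\in(0,1]$ is the relative contrast between blocks; see Assumption \ref{A1}. For the analysis only, we number the nodes so that $\psi^R_1\le\dots\le\psi^R_N$. The degree scale and the signal strength of node $i$ are
\[
d_i=\rho\psi_i^R,\qquad D_i=\lambda^2d_i .
\]

\subsection{Dynamic clustering with predictable scores}

The method learns from the preceding $w$ graphs where each community sends its edges. It then scores each new edge against these profiles. An edge is never rescored with later information, so the accumulated scores can be analyzed with martingales.

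For a probability vector $\mu$, write $\mu(g)=\sum_j\mu(j)g(j)$ and $\|g\|_\mu^2=\mu(g^2)$. The max-norm of a matrix is
\[
\|H\|_{\max}=\min_{H=UV^\top}\max_{i,j}\|U(i,*)\|\,\|V(j,*)\|.
\]
It dominates the largest absolute entry $\|H\|_\infty$.

\begin{algo}\label{alg}
For $t=w+1,\dots,T$, do the following, breaking ties by a fixed rule.
\begin{enumerate}
\item Normalize $\sum_{u=t-w}^{t-1}A_u$ to a matrix $\widehat\Pi_t$ whose entries sum to one (uniform if there are no edges). Let $\widehat\nu_t$ and $\widehat\mu_t$ be its row and column sums.
\item Let $\widehat F_t$ minimize
\[
\sum_{i,j}\widehat\nu_t(i)\widehat\mu_t(j)H(i,j)^2-2\langle\widehat\Pi_t-\widehat\nu_t\widehat\mu_t^\top,H\rangle\quad\text{subject to }\|H\|_{\max}\le C_0\lambda .
\]
\item Choose rows $\widehat f_{t1},\dots,\widehat f_{tK_R}$ of $\widehat F_t$ whose cost $\sum_i\widehat\nu_t(i)\min_k\|\widehat F_t(i,*)-\widehat f_{tk}\|_{\widehat\mu_t}$ is at most $7$ times that of the best $K_R$ rows. If $t>w+1$, order them to minimize $\sum_k\|\widehat f_{tk}-\widehat f_{t-1,k}\|_{\widehat\mu_t}$.
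\item Store the scores $v_{tk}(j)=\widehat f_{tk}(j)-\widehat\mu_t(\widehat f_{tk})-\frac12\|\widehat f_{tk}\|^2_{\widehat\mu_t}$.
\item For each node $i$ and $1\le r\le t-w$, let $\widehat z_{it}(r)$ be the label $k$ that maximizes
\[
Y_{itk}(r)=\sum_{u=t-r+1}^t\sum_jA_u(i,j)v_{uk}(j).
\]
Output $\widehat z_t=\widehat z_t(\widehat r_t)$, with the data-driven bandwidth $\widehat r_t$ of Appendix \ref{tuning}.
\end{enumerate}
\end{algo}

Step 2 is a semidefinite program, and an approximate solution suffices. Step 3 can be done by enumeration, since $K$ is bounded. The running time is therefore polynomial in $N$ and $T$.

\subsection{Classification optimality}

The first assumption keeps the communities visible and distinct. Because of degree correction, two rows of $B_t$ should differ by more than a scalar factor.

\begin{assumption}\label{A1}
For every $t$:
(i) each row community has $\psi^R$-mass at least $\kappa$, and each column community has $\psi^C$-mass at least $\kappa$;
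(ii) $|B_t(k,l)-\rho|\le\lambda\rho$ for all $k,l$;
(iii) $\|B_t(k,*)-xB_t(k',*)\|_\infty\ge\kappa\lambda\rho$ for all real $x$ and $k\ne k'$, and likewise for the columns.
\end{assumption}

Taking $\lambda=1$ allows zero entries, while $\lambda\to0$ describes weak communities.

\begin{assumption}\label{A2}
Between consecutive periods, at most $s$ row labels and at most $s$ column labels change. Here $s\ge1$ is an integer.
\end{assumption}

The next assumption says that $w$ periods contain enough edges in total, and that the network as a whole moves little during them. It puts no lower bound on any individual degree.

\begin{assumption}\label{A3}
The integer $w\ge1$ and the number $\eta\in(0,1)$ satisfy:
(i) $w\rho\lambda^2\eta^2\ge N+\tau$;
(ii) under both weight vectors, any set of at most $sw$ nodes has mass at most $\eta$, and any single node has mass at most $\eta\lambda$;
(iii) $\|B_t-B_u\|_\infty\le\eta\lambda\rho$ whenever $|t-u|\le w$.
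\end{assumption}

With the convention $\max\emptyset=0$, define for $x>0$
\begin{align*}
\Gamma(m,n)&=\log(en/m)+\tau/m,\\
\mm(x)&=\max\big\{m\in[N]:\ x\lceil m/s\rceil D_n\le\Gamma(m,n)\text{ for some } m\le n\le N\big\}.
\end{align*}
The index has a simple meaning. Moving $m$ of the $n$ lightest nodes takes $\lceil m/s\rceil$ periods, during which each of them reveals information of order at most $\lceil m/s\rceil D_n$. The move can go unnoticed when this is less than the entropy, per node, of choosing the nodes and the date.

\begin{theorem}\label{upper}
There are constants $c_1$ and $\eta_0\le\kappa/2$ with the following property. Under Assumptions \ref{A1}--\ref{A3} with $\eta\le\eta_0$, with probability at least $1-\epsilon$, Algorithm \ref{alg} satisfies
\[
|\M_t|\le29\,\mm(c_1)\qquad\text{for all }\ w+1+\mm(c_1)/s\le t\le T.
\]
A single permutation of the labels achieves this bound at all these dates.
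\end{theorem}

In the converse, an estimator may be randomized, may use all of $A_1,\dots,A_T$ at every date, and may know the weights, the block matrices and the column labels.

\begin{theorem}\label{lower}
There is a constant $C_1\ge c_1$ with the following property. Let all weights be at most $1/(8K)$, let $\rho\psi_i^R\psi_j^C\le1/4$ for all $i,j$, and let $T\ge4\lceil\mm(C_1)/s\rceil$. For every estimator there is a sequence $(B_t,z_t,y_t)$ satisfying Assumptions \ref{A1} and \ref{A2}, with $B_t$ and $y_t$ constant in time, such that
\[
\Pr\Big\{\max_{T/2<t\le T}|\M_t|\ge\frac{\mm(C_1)}{64K}\Big\}>\epsilon .
\]
\end{theorem}

Now fix the weights and the scalar parameters. The \emph{minimax error} $\mathcal R$ is the smallest integer $m\ge0$ for which some estimator has $\Pr\{\max_{T/2<t\le T}|\M_t|>m\}\le\epsilon$ under every sequence $(B_t,z_t,y_t)$ satisfying Assumptions \ref{A1}--\ref{A3}. Thus $\mathcal R$ is specific to the given degree sequence. Put
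\[
\Phi=\max_{n\in[N]}\ \min\left\{n,\ \frac{s}{D_n}\log\Big(e+\frac{nD_n}{s}\Big)+\sqrt{\frac{s\tau}{D_n}}\right\}.
\]

\begin{corollary}\label{rate}
Let Assumption \ref{A3}(i)--(ii) hold with $\eta\le\eta_0$, let $\rho\psi_i^R\psi_j^C\le1/4$ for all $i,j$, and let $T\ge4\{w+1+\mm(c_1)/s\}$. Then
\[
\frac{\mm(C_1)}{64K}\le\mathcal R\le29\,\mm(c_1).
\]
Moreover, there is a constant $C_2$ such that $c\,\Phi\le\mathcal R\le C\,\Phi$ whenever $\Phi\ge C_2s$.
\end{corollary}

\begin{remark}
We have $\mm(x)=0$ exactly when $xD_n>\log(enT/\epsilon)$ for every $n$. In the setting of the corollary, this is therefore the condition for exact recovery at all dates, up to the value of the constant $x$.
\end{remark}

\begin{remark}
In the notation of \citet{GHT}, their bound on the row misclustering rate is at least $256KW_{\max}^2(m_r^2N\lambda_{K,\max}^2)^{-1}(4K_CP_{\max}/\underline\delta)^2$. Their definitions give $m_r^2N\le K$, $W_{\max}\ge1$, $K_CP_{\max}\ge N$ and $\underline\delta\le2N$. Also $\lambda_{K,\max}\le2$: the Laplacian has norm at most one, and so does the covariate term, by their Assumption 4 and their bound $\|W_t\|\le1$. As printed, their bound thus exceeds one. This is why the introduction takes \citet{PZ} and \citet{KV} as the benchmark.
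\end{remark}

For the exact constant we consider networks in which the out-degree of a node does not reveal its community.

\begin{assumption}\label{A4}
For every $t$:
(i) each column community has $\psi^C$-mass within $\eta$ of $1/K_C$;
(ii) each row of $B_t$ has average $\rho$ and entries at least $\kappa\rho$;
(iii) we have
\[
\min_{k\ne k'}\frac1{K_C\rho}\sum_lB_t(k,l)\log\frac{B_t(k,l)}{B_t(k',l)}\ge J.
\]
The number $J$ is such that equality holds for some matrix satisfying (ii) and Assumption \ref{A1}(ii)--(iii).
\end{assumption}

Let $\mathcal R_J$ be the minimax error under Assumptions \ref{A1}--\ref{A4}. Put $I_i=Jd_i$, let $r_\star>0$ be the unique solution of
\[
\sum_{i=1}^Ne^{-r_\star I_i}=s\,r_\star,
\]
and put $\omega=r_\star I_1$.

\begin{theorem}\label{sharp}
Let $N\to\infty$ with $\kappa$ and $\epsilon$ fixed. Suppose that Assumption \ref{A3}(i)--(ii) holds with $\eta\to0$, that $\rho\max_{i,j}\psi_i^R\psi_j^C\to0$, and that
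\[
\liminf r_\star>0,\qquad\omega\to\infty,\qquad w+r_\star=o(T),\qquad\log T=o(sr_\star\omega).
\]
Then, for each fixed $\delta\in(0,1)$ and all large $N$,
\[
(1-\delta)\,s\lfloor(1-\delta)r_\star\rfloor\ \le\ \mathcal R_J\ \le\ s\lfloor(1+\delta)r_\star\rfloor+\delta sr_\star .
\]
In particular, $\mathcal R_J\sim sr_\star$ if $r_\star\to\infty$. The upper bound is attained in polynomial time, without future data, by a variant of Algorithm \ref{alg} that takes $J$ and $r_\star$ as further inputs.
\end{theorem}

\section{Statistical Implications}\label{impl}

\subsection{Equal degrees}

If all weights equal $1/N$, then $D_i=D$ for all $i$, and
\[
\Phi=\min\Big\{N,\ \frac sD\log\Big(e+\frac{ND}s\Big)+\sqrt{\frac{s\tau}D}\Big\}.
\]
The horizon affects this rate only once $\tau$ exceeds $(s/D)\log^2(e+ND/s)$.

Suppose that $s=o(N)$, $\rho\le N^2/4$ and $T\ge4\lceil N/s\rceil$. Assumption \ref{A3}(i)--(ii) can then be met with $\eta\to0$ exactly when $ND/s\gg1+\tau/N$. This is also the condition for $\Phi=o(N)$. When it fails, Theorem \ref{lower} rules out uniform consistency. These two requirements therefore exclude no equal-degree case in which consistency is possible.

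In Theorem \ref{sharp}, equal information $I_i=I$ gives $\omega e^\omega=NI/s$. Hence $\mathcal R_J\sim(s/I)\log(NI/s)$ when $r_\star\to\infty$. Now let $s$ be fixed, $T=N^{o(1)}$ and $I=(\log N)/x$ for a fixed noninteger $x>0$. Then $r_\star\to x$, and under the remaining conditions of the theorem,
\[
\mathcal R_J=s\lfloor x\rfloor\quad\text{for all large }N.
\]
In this regime the threshold for exact recovery at all dates is $I=\log N$.

\subsection{Heterogeneous degrees}

Let $D_n=D(n/N)^\zeta$ for a fixed $\zeta>0$. Maximizing over $n$ gives, with constants depending on $\zeta$,
\[
\frac\Phi N\asymp\min\left\{1,\ \Big(\frac s{ND}\Big)^{1/(1+\zeta)}+\Big(\frac{s\tau}{N^2D}\Big)^{1/(2+\zeta)}\right\},
\]
provided the right side is at least $1/N$. For fixed $s$ and $D$ and a polynomial horizon, equal degrees lead to about $\log N$ errors. Uniformly spread degrees ($\zeta=1$) lead to about $\sqrt N$ errors, although the average degree has the same order.

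\subsection{Future data and covariates}\label{cov}

Our upper bounds use no future data, while our lower bounds allow it. Avoiding look-ahead bias therefore costs nothing in the minimax rate, nor in the constant of Theorem \ref{sharp}. Slowly switching hidden Markov chains behave differently: there, smoothing gains a logarithmic factor over filtering \citep{KZ,SAD}. Under Assumption \ref{A2}, a node may return to its old community before later data can expose its visit.

\citet{GHT} also observe a time-invariant covariate matrix $X$, whose $i$th row has a mean determined by $z_{it}$ for every $t$. Under our assumptions each community keeps some member from one period to the next, so its covariate mean is constant in time. A node can then switch only between communities with the same covariate mean. Our lower bounds move nodes between two communities only. They remain valid given any $X$ that is independent of the graphs and has the same law in those two communities, since such an $X$ acts as randomization. The minimax results thus extend to the contextual model.

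\section{Conclusions}\label{concl}

We have found the minimax misclustering error, uniformly over time, as a function of the switching budget, the horizon and the degree sequence. Some questions remain. Our constants depend on $\kappa$, so we do not obtain the optimal dependence on a growing number of communities. The method needs the contrast $\lambda$ and a valid window $w$, and the proofs use independence across periods. The exact constant is also open when $\log T$ is of order $sr_\star\omega$ or larger, where we have determined only the rate.

\begin{thebibliography}{99}
\bibitem[Chen et al.(2018)]{CLX} Chen, Y., X. Li, and J. Xu (2018). Convexified modularity maximization for degree-corrected stochastic block models. \emph{Annals of Statistics} 46.
\bibitem[Gao et al.(2018)]{GMZZ} Gao, C., Z. Ma, A. Y. Zhang, and H. H. Zhou (2018). Community detection in degree-corrected block models. \emph{Annals of Statistics} 46.
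\bibitem[Gu\'edon and Vershynin(2016)]{GV} Gu\'edon, O. and R. Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality. \emph{Probability Theory and Related Fields} 165.
\bibitem[Guo et al.(2021)]{GHT} Guo, L., W. K. H\"ardle, and Y. Tao (2021). A time-varying network for cryptocurrencies. arXiv:2108.11921.
\bibitem[Keriven and Vaiter(2022)]{KV} Keriven, N. and S. Vaiter (2022). Sparse and smooth: improved guarantees for spectral clustering in the dynamic stochastic block model. \emph{Electronic Journal of Statistics} 16.
\bibitem[Khasminskii and Zeitouni(1996)]{KZ} Khasminskii, R. and O. Zeitouni (1996). Asymptotic filtering for finite state Markov chains. \emph{Stochastic Processes and their Applications} 63.
\bibitem[Lepski et al.(1997)]{LMS} Lepski, O., E. Mammen, and V. Spokoiny (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. \emph{Annals of Statistics} 25.
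\bibitem[Lin and Lei(2024)]{LL} Lin, K. Z. and J. Lei (2024). Dynamic clustering for heterophilic stochastic block models with time-varying node memberships. arXiv:2403.05654.
\bibitem[Lorden(1971)]{Lorden} Lorden, G. (1971). Procedures for reacting to a change in distribution. \emph{Annals of Mathematical Statistics} 42.
\bibitem[Pensky and Zhang(2019)]{PZ} Pensky, M. and T. Zhang (2019). Spectral clustering in the dynamic stochastic block model. \emph{Electronic Journal of Statistics} 13.
\bibitem[Shue et al.(2000)]{SAD} Shue, L., B. D. O. Anderson, and F. De Bruyne (2000). Asymptotic smoothing errors for hidden Markov models. \emph{IEEE Transactions on Signal Processing} 48.
\bibitem[Srebro and Shraibman(2005)]{SS} Srebro, N. and A. Shraibman (2005). Rank, trace-norm and max-norm. \emph{Conference on Learning Theory}.
\bibitem[Tsybakov(2009)]{Tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
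\bibitem[Wang et al.(2026)]{WXY} Wang, F., H. Xu, and Y. Yu (2026). Online learning for autoregressive multilayer stochastic block models under stationarity and non-stationarity. arXiv:2604.25156.
\bibitem[Zhou and Amini(2020)]{ZA} Zhou, Z. and A. A. Amini (2020). Optimal bipartite network clustering. \emph{Journal of Machine Learning Research} 21.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large Supplementary Appendix\end{center}

Section \ref{tuning} specifies the tuning parameters, Section \ref{proofs} proves the main results, and Section \ref{lemmas} proves the lemmas they use. We write $\Ham$ for Hamming distance and $\|G\|_\square=\max_{x,x'\in\{\pm1\}^N}x^\top Gx'$. We use three standard inequalities.
\begin{itemize}
\item Grothendieck \citep[see][]{GV}: $\langle G,H\rangle\le2\|G\|_\square\|H\|_{\max}$.
\item Bernstein: a sum of independent centered variables bounded by one, with variance at most $v$, exceeds $\sqrt{2vx}+2x/3$ with probability at most $e^{-x}$.
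\item Bretagnolle--Huber \citep[Chapter 2]{Tsy}: the two error probabilities of any test between $Q$ and $Q'$ sum to at least $\frac12e^{-\KL(Q\|Q')}$.
\end{itemize}

An \emph{alarm} for node $i$ is an event $\{\sum_u\sum_jA_u(i,j)g_u(j)\ge x\}$, where each $g_u$ is a bounded vector determined by $A_1,\dots,A_{u-1}$ and $x$ is nonrandom. If $x'$ is nonrandom and
\[
\sum_u\sum_{j\ne i}P_u(i,j)\{e^{g_u(j)}-1\}\le x'
\]
always holds, we say that the alarm has \emph{level} $e^{x'-x}$. Lemma \ref{count} bounds the number of nodes that raise an alarm.

\section{Choice of Tuning Parameters}\label{tuning}

We take $C_0=24\kappa^{-5}$. For $x\in[0,\infty)^N$ with sorted entries $x_{(1)}\le\dots\le x_{(N)}$, let
\[
U(x)=\max\{m\in[N]:x_{(n)}\le\Gamma(m,n)\text{ for some }m\le n\le N\}.
\]
Let $O_t(r)$ be the vector of out-degrees in $\sum_{u=t-r+1}^tA_u$. Put $\widehat U_t(r)=U(c_0\lambda^2O_t(r))$, where $c_0$ is fixed in part (2) of the proof of Theorem \ref{upper}. This quantity is nonincreasing in $r$. The bandwidth is
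\[
\widehat r_t=\max\big\{r\le t-w:\ \Ham(\widehat z_t(r),\widehat z_t(r'))\le10\,\widehat U_t(r')\text{ for all }1\le r'<r\big\}.
\]

\section{Proof of Main Results}\label{proofs}

In both upper bounds we work with the versions of $\widehat\mu_t$ and $\widehat f_{tk}$ given by Lemma \ref{pilot}. This costs probability $\epsilon/2$ and fixes the permutation of the labels once and for all. The arguments hold for any way of breaking ties.

\subsection{Proof of Theorem \ref{upper}}

Write $\mm=\mm(c_1)$. We may assume $\mm<N$. Fix $t$ and put $E(r)=\Ham(\widehat z_t(r),z_t)$ and $\widehat U(r)=\widehat U_t(r)$. Since $1+\log\max(1,x/2)\ge(1+\log x)/2$ for $x\ge1$,
\begin{equation}\label{half}
\Gamma(m',n')\ge\tfrac12\Gamma(m,n)\quad\text{if }m'\le m\le n\text{ and }n'/m'\ge\max\{1,n/(2m)\}.
\end{equation}

\emph{(1) Error for a given bandwidth.} Let $c_2$ be the constant in Lemma \ref{score}(a). Put $c_3=c_2/\{3+\log(1/\kappa)\}$ and $U_r=U(c_3rD_1,\dots,c_3rD_N)$. We claim that with probability at least $1-e^{-3\tau}$,
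\begin{equation}\label{s1}
E(r)\le s(r-1)+2U_r .
\end{equation}
This is trivial if $U_r=N$. Otherwise let $m=U_r+1$, so that $c_3rD_n>\Gamma(m,n)\ge1$ for all $n\ge m$. At most $s(r-1)$ nodes change row label within the window. Any other node $n$, with label $k$, is misclustered only if $Y_{ntk'}(r)\ge Y_{ntk}(r)$ for some $k'\ne k$. By Lemma \ref{score}(a), these events are alarms of total level at most $Ke^{-c_2rD_n}$. For $n\ge m$ this is at most $e^{-3\Gamma(m,n)}$. Lemma \ref{count}(b) allows at most $m-1$ such errors. Adding the $m-1$ nodes with $n<m$ gives \eqref{s1}.

\emph{(2) Lower bound on $\widehat U(r)$.} We claim that with probability at least $1-e^{-3\tau}$,
\begin{equation}\label{s2}
U_r\le2\widehat U(r).
\end{equation}
Let $m=U_r\ge1$, and choose $n\ge m$ with $c_3rD_n\le\Gamma(m,n)$. Let $S$ be the total out-degree of nodes $1,\dots,n$ in the window. Then $\E S\le2nrd_n$ and $\E e^S\le e^{2\E S}$. So $S\le4nrd_n+3\tau$ with the stated probability. Since $\tau\le n\Gamma(m,n)$, this gives $\lambda^2S\le(4/c_3+3)n\Gamma(m,n)$.

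The $\lceil n/2\rceil$th smallest entry of $O_t(r)$ is at most $2S/n$. With $c_0=(16/c_3+12)^{-1}$, inequality \eqref{half} yields
\[
c_0\lambda^2O_t(r)_{(\lceil n/2\rceil)}\le\tfrac12\Gamma(m,n)\le\Gamma(\lceil m/2\rceil,\lceil n/2\rceil).
\]
This proves \eqref{s2}.

\emph{(3) Upper bound at the ideal bandwidth.} Now let $m=\mm+1$ and $\bar r=\lceil m/s\rceil$. Then $s(\bar r-1)\le\mm$, so $\bar r\le t-w$. Also $c_1\bar rD_n>\Gamma(m,n)$ for all $n\ge m$. We claim that with probability at least $1-e^{-3\tau}$,
\begin{equation}\label{s3}
\widehat U(\bar r)\le2\mm .
\end{equation}
By Lemma \ref{pop} and Assumption \ref{A3}(ii), node $n$ has expected out-degree at least $c_4d_n$ in every period. Call it \emph{thin} if its out-degree over the window is at most $c_4\bar rd_n/4$. Taking $g_u\equiv-1$ in the window shows that this is an alarm of level at most $e^{-c_4\bar rd_n/4}$. Set $c_1=c_0c_4/12$. For $n\ge m$ the level is then at most $e^{-3\Gamma(m,n)}$. By Lemma \ref{count}(b), at most $m-1$ of these nodes are thin, with the stated probability. For every $n\ge2m-1$ we obtain, using \eqref{half},
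\[
c_0\lambda^2O_t(\bar r)_{(n)}\ge3c_1\bar rD_{n-m+1}>3\Gamma(m,n-m+1)\ge\Gamma(m,n).
\]
As $\Gamma$ decreases in its first argument, $\widehat U(\bar r)\le2m-2$, which is \eqref{s3}.

\emph{(4) Bandwidth selection.} The claims hold for all relevant $t$ and $r$ except with probability $3T^2e^{-3\tau}\le\epsilon/2$. On that event, $E(r)\le s(r-1)+4\widehat U(r)$. Let $r^\circ$ be the largest $r\le\bar r$ such that $r=1$ or $s(r-1)\le\widehat U(r-1)$. For $r'<r^\circ$, monotonicity of $\widehat U$ shows that $E(r')$ and $E(r^\circ)$ are both at most $5\widehat U(r')$. Hence $\widehat r_t\ge r^\circ$, and
\[
E(\widehat r_t)\le E(r^\circ)+10\widehat U(r^\circ)\le\mm+14\widehat U(r^\circ).
\]
If $r^\circ=\bar r$, apply \eqref{s3}. Otherwise maximality gives $\widehat U(r^\circ)<sr^\circ\le\mm$. In both cases $E(\widehat r_t)\le29\mm$. \qed

\subsection{Proof of Theorem \ref{lower}}

\emph{(1) Episodes.} The following construction, which depends on integers $n$ and $h$, serves for both lower bounds. Deal the nodes cyclically to the row communities $1,\dots,K_R$ in increasing order of $\psi^R$, and call the result $z^0$. Fix the column labels in the same way using $\psi^C$. Let $V$ consist of the $\lceil n/(8K)\rceil$ lightest nodes of row community 1. For $1\le h\le|V|$, choose disjoint \emph{cells} $V_1,\dots,V_h\subset V$ of size $M=\lfloor|V|/h\rfloor$, and put $r_0=\lceil h/s\rceil$.

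An \emph{episode} occupies periods $t_0+1,\dots,t_0+2r_0$ and selects at most one node from each cell. A node selected from $V_a$ belongs to community 2 during the $r_0$ periods that start at $t_0+\lceil a/s\rceil$. All other row labels agree with $z^0$. At the \emph{peak} $t_0+r_0$, all selected nodes are in community 2. Lemma \ref{epi} collects the properties of episodes and defines the variables $W$ and $\Lambda_i$ used below.

For the present theorem take $B(k,l)=\rho\{1+\lambda(k-1)(l-1)/(K_RK_C)\}$. Any two rows of $B/\rho$ begin with $1$ and end with numbers $b,b'\le2$ satisfying $|b-b'|\ge\lambda/(2K)$. The same is true of any two columns. Since $\max\{|1-x|,|b-xb'|\}\ge|b-b'|/3$, Assumption \ref{A1}(iii) holds.

We may assume $m=\mm(C_1)\ge1$. Choose $n\ge m$ with $C_1\lceil m/s\rceil D_n\le\Gamma(m,n)$, and put $h=\lceil m/(8K)\rceil$. It suffices to prove the claim under a prior on the selections.

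\emph{(2) The case $\tau\le10m\log(en/m)$.} Place one episode in the last $2r_0$ periods, with the uniform prior of Lemma \ref{epi}(d). Put $x=\frac12\log(M+1)\ge1/3$. Since $M+1\ge\max\{2,n/(8Km)\}$,
\[
r_0D_n\le11\log(en/m)/C_1\le Cx/C_1 .
\]
For large $C_1$, Lemma \ref{epi}(c) and Chebyshev's inequality give $Q_i(\Lambda_i>x)\le0.04$. Since $2^{-1/2}+0.04<3/4$, part (d) gives $\E W\ge h/4$. As $W\le h$, we have $\Pr(W\ge h/8)\ge1/7>\epsilon$. Part (b) finishes this case.

\emph{(3) The case $\tau>10m\log(en/m)$.} Place $\lfloor T/(4r_0)\rfloor\ge T/(8r_0)$ disjoint episodes after time $T/2$. In each, an independent fair coin decides between selecting no node and selecting the first node of every cell. By Lemma \ref{epi}(c), the Kullback--Leibler divergence between these alternatives is at most
\[
Chr_0D_n\le Cm\Gamma(m,n)/C_1\le\tau/4
\]
for large $C_1$. Each coin thus has Bayes error at least $p=e^{-\tau/4}/4$. The posterior factorizes over the episodes, so all coins are guessed correctly with probability at most $\exp\{-pT/(8r_0)\}$. Because $r_0\le m<\tau/10$ and $\tau>10$,
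\[
\frac{pT}{8r_0}=\frac{\epsilon e^{3\tau/4}}{32r_0}\ge2\epsilon .
\]
If $W<h/2$ at every peak, a majority vote over the cells recovers every coin. Hence, with probability at least $1-e^{-2\epsilon}>\epsilon$, some peak has $|\M_t|\ge W\ge h/2$. \qed

\subsection{Proof of Corollary \ref{rate}}

The first assertion follows from Theorems \ref{upper} and \ref{lower}. For the second, fix $x>0$ and put $b=s/(xD_n)$. Let $m_n$ be the largest real $m\in(0,n]$ with $m\le b\,\Gamma(m,n)$. The largest solution in $(0,n]$ of $m\le b\log(en/m)$ has order $\min\{n,b\log(e+n/b)\}$. That of $m\le b\tau/m$ is $\min\{n,\sqrt{b\tau}\}$. Since $\Gamma$ is within a factor two of its larger term, $\max_nm_n\asymp\Phi$, with constants depending on $x$. Finally,
\[
s\lfloor\max_nm_n/s\rfloor\le\mm(x)\le\max_nm_n,
\]
because $\lceil m/s\rceil\ge m/s$, with equality at multiples of $s$. Apply this with $x=c_1$ and $x=C_1$. \qed

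\subsection{Proof of Theorem \ref{sharp}}

Pinsker's inequality and the $\chi^2$ bound on the divergence give $c\lambda^2\le J\le C\lambda^2$. Thus $I_i\asymp D_i$ and $d_i\ge cI_i$.

\emph{(1) The estimator.} Replace the scores of Algorithm \ref{alg} by
\begin{equation}\label{log}
v_{tk}(j)=\log\frac{\widehat q_{tk}(j)}{\widehat\mu_t(\widehat q_{tk})},\qquad\widehat q_{tk}(j)=\max\{1+\widehat f_{tk}(j),\kappa^2/4\}.
\end{equation}
Put $\xi=\delta/8$ and $r=\lfloor(1+\delta)r_\star\rfloor+1$. Let $L$ be a large integer depending only on $\delta$ and $\kappa$. Fix $t>T/2$, so that $t\ge w+Lr$ for large $N$, and drop $t$ from the notation. For node $i$, let $k_0$ maximize $Y_{ik}(Lr)$, let $k_1$ maximize $Y_{ik}(r)$, and let $\widehat d_i$ be its average out-degree over the last $Lr$ periods. Output $k_1$ if
\[
Y_{ik_1}(r)-Y_{ik_0}(r)\ge(1-\xi)rJ\widehat d_i,
\]
and output $k_0$ otherwise.

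\emph{(2) Upper bound.} By Lemma \ref{score}(b), node $i$ has expected out-degree $\{1+o(1)\}d_i$ in every period. Taking $g_u\equiv\pm\xi/2$, the event $|\widehat d_i-d_i|\ge\xi d_i$ is a union of two alarms of level at most $e^{-c\xi^2Lrd_i}$. This is at most $e^{-rI_i}$ for large $L$. Attach both alarms to every node. If neither occurs, the threshold lies between $(1-\xi)^2rI_i$ and $(1-\xi^2)rI_i$. Write $k=z_{it}$ and distinguish three kinds of nodes.

First, at most $s(r-1)$ nodes change label within the last $r$ periods. We count all of them as errors.

Second, at most $sLr$ further nodes change label within the last $Lr$ periods. Without a degree alarm, such a node is misclustered only if $Y_{ik}(r)-Y_{ik'}(r)\le(1-\xi^2)rI_i$ for some $k'\ne k$. Apply Lemma \ref{score}(b) with $\theta$ a small multiple of $\xi^2$. Each of these events is then an alarm of level at most
\[
\exp[\{-\theta\xi^2+C\theta^2+o(1)\}rI_i]\le e^{-c\xi^4\omega}.
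\]

Third, consider a node whose label is constant over the last $Lr$ periods. Without a degree alarm, it is misclustered only if, for some $k'\ne k$,
\[
Y_{ik'}(Lr)\ge Y_{ik}(Lr)\quad\text{or}\quad Y_{ik'}(r)-Y_{ik}(r)\ge(1-\xi)^2rI_i .
\]
With a small constant $\theta$, the first event has level at most $e^{-cLrI_i}\le e^{-rI_i}$. With $\theta=1$, the second has level at most $e^{-(1-2\xi)rI_i}$.

Now $(1-2\xi)r\ge(1+\delta/2)r_\star$, and $\sum_ie^{-(1+\delta/2)r_\star I_i}\le sr_\star e^{-\delta\omega/2}$. The levels of all the alarms therefore sum to
\[
\bar p\le C\big(sLr\,e^{-c\xi^4\omega}+sr_\star e^{-\delta\omega/2}\big).
\]
Since $r=O(r_\star)$ and $\omega\to\infty$, we have $e\bar p/(\delta sr_\star)\le e^{-c'\omega}$ for large $N$, with $c'=c'(\delta,\kappa)>0$. By Lemma \ref{count}(a), the probability that at least $\delta sr_\star$ nodes raise an alarm is at most $e^{-c'\delta sr_\star\omega}=o(1/T)$. A union bound over $t$ proves the upper bound.

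\emph{(3) Lower bound.} We may assume $r_0=\lfloor(1-\delta)r_\star\rfloor\ge1$. Let $n$ maximize $ne^{-(1-\delta/2)r_\star I_n}$, and call the maximum $\Omega$. For every $i$,
\[
e^{-r_\star I_i}\le\min\{e^{-\omega},(\Omega/i)^{1/(1-\delta/2)}\}.
\]
Bounding the sum over $i$ by the integral over $(0,\infty)$ gives $sr_\star\le(2/\delta)\Omega e^{-\delta\omega/2}$. Hence $\Omega/(sr_\star)\to\infty$.

Use one episode in the last $2r_0$ periods, with this $n$, with $h=sr_0$, and with the uniform prior. Let $B$ be a matrix attaining $J$, with its rows numbered so that the minimum occurs at $(k,k')=(2,1)$. By Lemma \ref{epi}(a), Assumptions \ref{A1}--\ref{A4} hold. Put $x=(1-\delta/2)r_\star I_n$. Then $|V|/h\ge\Omega e^x/(8Ksr_\star)$. So $h\le|V|$ for large $N$, and $e^x/(M+1)\to0$.

Let $\phi(p,p')=p\log(p/p')-p+p'\ge0$. The divergence of $\text{Bernoulli}(p)$ from $\text{Bernoulli}(p')$ is at most $\phi(p,p')+(p-p')^2/(1-p')$. Summed over row $i$ of one graph, the first term is at most $(1+K\eta)I_i$ by Assumption \ref{A4}(i)--(ii). The second is $o(I_i)$, because the edge probabilities tend to zero. Thus, for $i\in V$, the variable $\Lambda_i$ has mean at most $\{1-\delta+o(1)\}r_\star I_n$ and variance at most $Cr_\star I_n$ under $Q_i$. Chebyshev's inequality gives $Q_i(\Lambda_i>x)=O(1/\omega)$. By Lemma \ref{epi}(b) and (d), $|\M_t|\ge(1-\delta)h$ at the peak with probability tending to one. \qed

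\section{Technical Lemmas}\label{lemmas}

Lemmas \ref{pop}--\ref{score} are stated under Assumptions \ref{A1}--\ref{A3}, with $\eta\le\eta_0$ and $\eta_0$ small enough. Suppressing $t$, put $\bar B=B/\rho$ and
\begin{gather*}
\alpha_k=\sum_j\psi^C_j\bar B(k,y_j),\qquad\beta_l=\sum_i\psi_i^R\bar B(z_i,l),\qquad\gamma=\sum_i\psi_i^R\alpha_{z_i},\\
\nu(i)=\frac{\psi_i^R\alpha_{z_i}}\gamma,\qquad\mu(j)=\frac{\psi_j^C\beta_{y_j}}\gamma,\qquad f_k(j)=\frac{\gamma\bar B(k,y_j)}{\alpha_k\beta_{y_j}}-1 .
\end{gather*}
Let $F(i,j)=f_{z_i}(j)$, $\Pi=P/(\rho\gamma)$ and $\pi_k(j)=\{1+f_k(j)\}\mu(j)$. Then $\nu$, $\mu$ and $\pi_k$ are probability vectors, $\Pi$ has marginals $\nu$ and $\mu$, and
\begin{equation}\label{fact}
\Pi(i,j)=\nu(i)\mu(j)\{1+F(i,j)\},\qquad P(i,j)=d_i\alpha_{z_i}\pi_{z_i}(j).
\end{equation}

\begin{lemma}\label{pop}
The numbers $\alpha_k,\beta_l,\gamma$ lie in $[\kappa^2/2,2]$, and $\|F_t\|_{\max}\le C_0\lambda$. For $k\ne k'$,
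\[
\|f_{tk}-f_{tk'}\|_{\mu_t}\ge c\lambda,\qquad\|f_{tk}-f_{t-1,k}\|_{\mu_t}\le C\sqrt\eta\,\lambda .
\]
\end{lemma}

\begin{proof}
Every row and column of $\bar B$ has an entry of at least $\kappa/2$. This follows from Assumption \ref{A1}(ii) if $\lambda\le1/2$, and from (iii) with $x=0$ otherwise. The first claim follows. In particular $\nu_t\asymp\psi^R$ and $\mu_t\asymp\psi^C$ entrywise.

The quantities $\bar B(k,l),\alpha_k,\beta_l,\gamma$ are all within $\lambda$ of one, so $\|f_k\|_\infty\le24\kappa^{-4}\lambda$. Factoring $F$ through the membership matrix gives $\|F\|_{\max}\le\sqrt K\|F\|_\infty\le C_0\lambda$.

On column community $l$, the difference $f_k-f_{k'}$ equals
\[
\frac\gamma{\alpha_k\beta_l}\Big\{\bar B(k,l)-\frac{\alpha_k}{\alpha_{k'}}\bar B(k',l)\Big\}.
\]
For some $l$ this is at least $c\lambda$ in absolute value, and that community has $\mu$-mass at least $c$.

Finally, in one period each of $\bar B(k,l),\alpha_k,\beta_l,\gamma$ changes by at most $5\eta\lambda$. So $f_k(j)$ changes by $O(\eta\lambda)$ unless $j$ switches. The switching nodes have $\mu_t$-mass $O(\eta)$, and for them the change is $O(\lambda)$.
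\end{proof}

\begin{lemma}\label{pilot}
There are versions of $(\widehat\mu_t,\widehat f_{t1},\dots,\widehat f_{tK_R})$, determined by $A_1,\dots,A_{t-1}$, that always satisfy
\begin{equation}\label{good}
\|\widehat\mu_t-\mu_t\|_1\le C\eta\lambda,\qquad\|\widehat f_{tk}\|_\infty\le C_0\lambda,\qquad\|\widehat f_{tk}-f_{tk}\|_{\mu_t}\le C\sqrt\eta\,\lambda .
\end{equation}
With probability at least $1-\epsilon/2$, they agree with Steps 1--3 of Algorithm \ref{alg} for all $w<t\le T$, up to one permutation of the labels.
\end{lemma}

\begin{proof}
Let $\mathcal E_t$ be the event $\|\sum_{u=t-w}^{t-1}(A_u-\E A_u)\|_\square\le5w\rho\eta\lambda$. Apply Bernstein's inequality with $v=2w\rho$ and $x=2(N+\tau)$ to each of the $4^N$ pairs of sign vectors. By Assumption \ref{A3}(i), $\Pr(\mathcal E_t^c)\le e^{-2\tau}\le\epsilon/(2T)$.

For $u$ in the window, the entrywise $\ell_1$ norm of $\E A_u-P_t$ is at most $7\rho\eta\lambda$. Indeed, the diagonal, the row switches and the column switches each contribute at most $2\rho\eta\lambda$, and the drift of $B$ contributes at most $\rho\eta\lambda$. After normalization we get, on $\mathcal E_t$,
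\[
\|\widehat\Pi-\Pi\|_\square\le C\eta\lambda,\quad\text{and hence}\quad\|\widehat\nu-\nu\|_1+\|\widehat\mu-\mu\|_1\le C\eta\lambda .
\]
By \eqref{fact}, the matrix $\Delta(i,j)=\widehat\Pi(i,j)-\widehat\nu(i)\widehat\mu(j)\{1+F(i,j)\}$ then has $\|\Delta\|_\square\le C\eta\lambda$.

Up to an additive constant, the objective of Step 2 is $\sum_i\widehat\nu(i)\|H(i,*)-F(i,*)\|^2_{\widehat\mu}-2\langle\Delta,H\rangle$, and $F$ is feasible. Put $e_i=\|\widehat F(i,*)-F(i,*)\|_{\widehat\mu}$. Grothendieck's inequality gives
\[
\sum_i\widehat\nu(i)e_i^2\le2\langle\Delta,\widehat F-F\rangle\le C\eta\lambda^2 .
\]
An optimization error of $\eta\lambda^2$ changes only the constant. Thus $\bar e=\sum_i\widehat\nu(i)e_i\le C\sqrt\eta\lambda$.

Choosing in each community the row with the smallest $e_i$ has cost at most $2\bar e$. The centers of Step 3 therefore have cost at most $14\bar e$. Summing the triangle inequality over community $k$ gives
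\[
\widehat\nu(\{i:z_i=k\})\,\min_{k'}\|f_k-\widehat f_{k'}\|_{\widehat\mu}\le15\bar e,
\]
and the first factor is at least $c$. For vectors with entries $O(\lambda)$, the squared norms under $\mu$ and $\widehat\mu$ differ by $O(\eta\lambda^3)$. So each $f_k$ has a center within $C\sqrt\eta\lambda$ in either norm. By Lemma \ref{pop}, these centers are distinct for small $\eta_0$.

On $\mathcal E_{t-1}\cap\mathcal E_t$, consecutive centers of the same community are within $C\sqrt\eta\lambda$ of each other, while those of different communities are at least $c\lambda$ apart. The ordering in Step 3 therefore preserves the labels. So \eqref{good} holds on $\mathcal E_{w+1}\cap\dots\cap\mathcal E_t$, after one permutation determined by $A_1,\dots,A_w$. From the first date at which $\mathcal E_t$ fails onward, replace the estimates by $(\mu_t,f_{t1},\dots,f_{tK_R})$. Since $\mathcal E_t$ is determined by $A_1,\dots,A_{t-1}$, this gives the required versions.
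\end{proof}

\begin{lemma}\label{score}
Let $z_{it}=k\ne k'$, $g=v_{tk'}-v_{tk}$ and $\Psi(\theta)=\sum_{j\ne i}P_t(i,j)\{e^{\theta g(j)}-1\}$.

(a) For the scores of Algorithm \ref{alg}, there are constants $\theta_0,c_2>0$ with $\Psi(\theta_0)\le-c_2D_i$.

(b) In the setting of Theorem \ref{sharp}, $\sum_{j\ne i}P_t(i,j)=\{1+o(1)\}d_i$. The scores \eqref{log} satisfy, uniformly in $i$, $t$ and $\theta\in[0,1]$,
\[
\Psi(1)=o(I_i),\qquad\Psi(\theta)\le\{-\theta+C\theta^2+o(1)\}I_i .
\]
\end{lemma}

\begin{proof}
In both cases $\|g\|_\infty\le C\lambda$. Since $\pi_k(i)\le C\eta\lambda$, \eqref{fact} gives, for $\theta\in[0,1]$,
\begin{equation}\label{mgf}
\Psi(\theta)=d_i\alpha_k\{\pi_k(e^{\theta g}-1)+O(\theta\eta\lambda^2)\},\qquad\pi_k(e^{\theta g}-1)\le\theta\pi_k(g)+C\theta^2\lambda^2 .
\end{equation}

(a) By \eqref{good}, for every label $a$,
\[
\pi_k(v_a)=\tfrac12\|f_k\|_\mu^2-\tfrac12\|f_k-\widehat f_a\|_\mu^2+O(\eta\lambda^2).
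\]
Lemma \ref{pop} and \eqref{good} then give $\pi_k(g)\le-c\lambda^2$ for small $\eta_0$. Take $\theta_0$ small in \eqref{mgf}.

(b) Assumption \ref{A4}(i)--(ii) gives $\alpha_a=1+O(\eta\lambda)$ for every label $a$, which proves the first claim. Put $q_a=1+f_a$ and $\tilde q_a=\widehat q_a/\mu(\widehat q_a)$. Since $q_a\ge\kappa^2/4$, the truncation in \eqref{log} does not increase the estimation error. Both $q_a$ and $\tilde q_a$ have $\mu$-mean one, lie in $[c,C]$ and equal $1+O(\lambda)$ entrywise. Moreover,
\[
\|\tilde q_a-q_a\|_\mu=o(\lambda),\qquad v_a=\log\tilde q_a+O(\eta\lambda^2).
\]
The last relation holds because $(\widehat\mu-\mu)(\widehat q_a)=(\widehat\mu-\mu)(\widehat q_a-1)$. It follows that
\begin{align*}
\pi_k(\tilde q_{k'}/\tilde q_k)-1&=\mu\{(q_k-\tilde q_k)(\tilde q_{k'}/\tilde q_k-1)\}=o(\lambda^2),\\
\pi_k\{\log(\tilde q_a/q_a)\}&=\mu\{(q_k/q_a-1)(\tilde q_a-q_a)\}+O(\|\tilde q_a-q_a\|_\mu^2)=o(\lambda^2).
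\end{align*}
Hence $\pi_k(e^g-1)=o(\lambda^2)$ and $\pi_k(g)=-\KL(\pi_k\|\pi_{k'})+o(\lambda^2)$. With $\phi(p,p')=p\log(p/p')-p+p'\ge0$,
\[
\alpha_k\KL(\pi_k\|\pi_{k'})=\sum_j\psi_j^C\phi\{\bar B(k,y_j),\bar B(k',y_j)\}-\phi(\alpha_k,\alpha_{k'})\ge(1-K\eta)J-O(\eta^2\lambda^2).
\]
Substitute these estimates in \eqref{mgf} and use $J\asymp\lambda^2$.
\end{proof}

\begin{lemma}\label{count}
Attach to each node $i$ finitely many alarms, of total level $p_i$, and put $\bar p=\sum_ip_i$.

(a) For real $x>0$ with $x\ge e\bar p$, the probability that at least $x$ nodes raise an alarm is at most $(e\bar p/x)^x$.

(b) Let $m\in[N]$, and suppose $p_n\le e^{-3\Gamma(m,n)}$ for all $n\ge m$. With probability at least $1-e^{-3\tau}$, at most $m-1$ of the nodes $n\ge m$ raise an alarm.
\end{lemma}

\begin{proof}
Choose distinct nodes and one alarm for each, with vectors $g_u^i$. The product over these nodes of
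\[
\exp\sum_{u\le t}\sum_{j\ne i}\big[A_u(i,j)g_u^i(j)-P_u(i,j)\{e^{g^i_u(j)}-1\}\big]
\]
is a supermartingale in $t$ starting at one. This holds because the entries of $A_t$ are independent of each other and of the past, and $1+p(e^g-1)\le\exp\{p(e^g-1)\}$. By Markov's inequality, the probability that all the chosen alarms occur is at most the product of their levels. Summing over all choices of $m=\lceil x\rceil$ nodes and their alarms gives at most $\bar p^m/m!\le(e\bar p/m)^m\le(e\bar p/x)^x$. This proves (a).

For (b), discard the nodes $n<m$. Since $\sum_{n\ge m}(m/n)^3\le3m/2$, we have $e\bar p/m\le e^{-3\tau/m}$. Apply (a) with $x=m$.
\end{proof}

\begin{lemma}\label{epi}
Let all weights be at most $1/(8K)$ and let $\rho\psi_i^R\psi_j^C\le1/4$. Let $B_t=B$ satisfy Assumption \ref{A1}(ii)--(iii) and have entries at least $\kappa\rho$. The episodes in the proof of Theorem \ref{lower} have the following properties.

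(a) Any sequence of disjoint episodes satisfies Assumptions \ref{A1} and \ref{A2}. The column masses are within $\max_j\psi_j^C$ of $1/K_C$.

(b) At a peak $t$, permute the labels of $\widehat z_t$ to be closest to $z^0$, and call the result $\tilde z$. Let $W$ be the number of cells on which $\tilde z$ and $z_t$ differ. Then $|\M_t|\ge W$.

(c) Fix all selections except that of one cell in one episode. Let $Q_i$ be the law of the data when node $i$ of this cell is selected, and $Q_0$ the law when none is. Under $Q_i$, the mean and variance of $\Lambda_i=\log(dQ_i/dQ_0)$ are at most $Cr_0D_n$.

(d) Suppose each cell of an episode chooses independently and uniformly among its $M+1$ options. For every $x\ge0$,
\[
1-\frac{\E W}h\le\frac{e^x}{M+1}+\max_iQ_i(\Lambda_i>x).
\]
\end{lemma}

\begin{proof}
(a) Dealing sorted weights cyclically produces masses that differ by at most the largest weight. Since $N\ge8K$, we have $|V|\le N/(4K)$. So $V$ holds at most a quarter of the mass of community 1, and all masses stay at least $1/(2K)\ge\kappa$. Nodes leave community 1 in the first half of an episode and return in the second half, at most $s$ at a time.

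(b) We may assume $|\M_t|<h$. The relabeling of $\widehat z_t$ that is closest to $z_t$ is then at distance less than $2h$ from $z^0$. Distinct relabelings of $z^0$ are at least $2\lfloor N/K\rfloor\ge4h$ apart. That relabeling of $\widehat z_t$ is therefore $\tilde z$, and $|\M_t|=\Ham(\tilde z,z_t)\ge W$.

(c) The largest index in $V$ is less than $1+n/8$, so $D_i\le D_n$ on $V$. The variable $\Lambda_i$ is a sum of independent Bernoulli log-likelihood ratios, one for each $j\ne i$ in each of $r_0$ periods. The two success probabilities are at most $1/2$, have order $\rho\psi_i^R\psi_j^C$, and differ by at most $2\lambda\rho\psi_i^R\psi_j^C$. Each term thus has mean and second moment at most $C\lambda^2\rho\psi_i^R\psi_j^C$. Sum over $j$ and the periods.

(d) Fix a cell and condition on the other selections, which do not affect the law of $\Lambda_i$. Let $G_i$ be the event that $\tilde z$ matches option $i$ on the cell, including the option $i=0$. These events are disjoint, and $Q_i(G_i)\le e^xQ_0(G_i)+Q_i(\Lambda_i>x)$. Average over the $M+1$ options and then over the cells.
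\end{proof}

\end{document}
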